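# Exact monotonicity and optimal rates for the comparison-based rank score

Claude

*Autonomous unpublished manuscript*

**Abstract**
The rank score of Rendsburg and Garreau measures centrality using only triplet comparisons. For rotationally invariant sub-Gaussian data, they showed that it decreases with the distance from the center, up to an error that persists for infinite samples. They asked whether this error can be removed in dimension $d\ge2$. We show that it can be removed for all atomless rotationally invariant distributions if and only if $d\ge3$, and that no tail assumption is needed. For $d\ge3$, we then determine the effect of sampling up to universal constants. The worst-case expected violation of monotonicity on $n$ points has order $\min\{1,\sqrt{d/n}\}$. For large $n$, the worst-case expected violation of maximality at the center has order $\sqrt d\,(4/3)^{d/2}/n$.

**Keywords** Triplets · Centrality measures · Statistical depth functions · Rotational invariance · U-processes

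## 1 Introduction

Suppose that a sample $X_1,\dots,X_n$ from a distribution $P$ on $\mathbb R^d$ can be accessed only through comparisons of the form

$$\|x-y\|\overset{?}{<}\|y-z\|.$$

The *rank score* $S_R(x)$ is the fraction of ordered pairs of datapoints $(y,z)$ for which the answer is yes. If $P$ is rotationally invariant around the origin, a measure of centrality should rank points by their norm. The main theorem of Rendsburg and Garreau [15, Theorem 2] confirms this approximately. If $P$ is also sub-Gaussian and $x,x'$ are fixed with $\|x'\|\le\|x\|$, then with probability at least $1-\delta$,

$$S_R(x)\le S_R(x')+e^{-c\|x\|^2}+\sqrt{\frac{40}{\delta n}},\tag{1}$$

where $c$ depends on $P$. The middle term does not shrink with $n$ and is close to one near the origin, so Eq. (1) does not show that the score finds the center. Based on simulations, the authors suggested that this term is unnecessary for $d\ge2$ and left the question open.

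This paper makes the following contributions:

- **Exact monotonicity.** For $d\ge3$, we remove the middle term of Eq. (1) and the sub-Gaussian assumption. In every dimension, we improve the dependence on $\delta$ and give a bound that holds for all pairs $x,x'$ at once (Theorem 1).
- **Fast rate at the center.** For $d\ge3$, no point beats the center by more than a term of order $1/n$. The most central point therefore converges at rate $n^{-1/2}$, without moment or smoothness assumptions (Theorem 2).
- **Matching lower bounds.** The uniform bound and, for large $n$, the bound at the center are optimal in both $n$ and $d$ (Theorem 3).
- **Counterexamples.** Monotonicity fails in the plane. In every dimension $d\geq2$, it also fails for some unimodal elliptical distributions (Propositions 3 and 4).

Sections 2 and 3 contain related work and notation. We study the expected score in Sect. 4, pass to finite samples in Sect. 5, and give the counterexamples in Sect. 6.

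## 2 Related work

Triplet-based centrality scores were proposed by Heikinheimo and Ukkonen [6] and by Kleindessner and von Luxburg [8], and the rank score combines the two. Maximality at the center and monotonicity along rays are properties P2 and P3 of a statistical depth function [17]. They are not automatic for such scores: Geenens et al. [3] give centrally symmetric numerical counterexamples for the lens depth used in [8].

The expected rank score has also been studied under other names. Liu et al. [10] use its complement to define quantiles in metric spaces. Their Proposition 11 takes monotonicity as a hypothesis, and they remark that it holds for elliptical densities that decrease along rays. Our Proposition 4 shows that this can fail for the Euclidean distance. Lyu and Zhou [11] impose monotonicity as their Assumption 3(b). Their text asserts it for elliptical distributions with the matching Mahalanobis distance, which is equivalent to our setting, but their Proposition 2 retains it as a hypothesis. For atomless distributions, we show that the assertion is correct exactly when $d\ge3$. We are not aware of an earlier proof.

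In [12], Lyu and Zhou develop asymptotic inference for the ranking induced by the expected score. They use Hoeffding's inequality at the datapoints and the VC property of the comparisons. These are also the concentration tools in Theorem 1, whose new ingredient is Proposition 1. Theorem 2 follows the approach of Clémençon et al. [2], who obtain fast rates from the linear part of a U-statistic. Its sharp dependence on $d$ uses a dimension-free bound for spatial signs due to Gnettner et al. [4].

## 3 Preliminaries

Let $\mathcal P_d$ be the set of atomless distributions on $\mathbb R^d$ that are invariant under orthogonal maps. For $d\ge2$, being atomless only means $P(\{0\})=0$. It rules out ties between distances, which [15] also assumes away. Throughout, $n\ge2$ and $X_1,\dots,X_n,Y,Z$ are i.i.d. from $P$. The first coordinates of $Y,Z$ are $Y_1,Z_1$. From now on, $c,C$ denote positive universal constants that may change from line to line, and $\asymp$ denotes equality up to such constants.

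**Definition 1** (*Rank score*) With $h_x(y,z):=\mathbb 1_{\{\|x-y\|<\|y-z\|\}}$, the *rank score* and the *rank scoring probability* are

$$S_R(x):=\frac1{n(n-1)}\sum_{i\ne j}h_x(X_i,X_j),\qquad q_R(x):=\mathbb E\,h_x(Y,Z).$$

If $x$ is a datapoint, [15] omits the pairs containing $x$. This lowers the score of every datapoint by $1/n$ and affects our results only through the value of $C$.

Let $P\in\mathcal P_d$, and let $F$ be the distribution function of $Y_1$, which is continuous. Define

$$R_x(z):=\frac{\|z\|^2-\|x\|^2}{2\|z-x\|}\quad(z\neq x),\qquad R_x(x):=0.$$

For $z\ne x$, we have $h_x(y,z)=1$ exactly when $\langle y,z-x\rangle/\|z-x\|<R_x(z)$. Conditioning on $Z$ gives the formula of [15, Lemma 1],

$$q_R(x)=\mathbb E\,F(R_x(Z)).\tag{2}$$

For $d\ge2$, let $\Theta,\Theta'$ be independent and uniform on the unit sphere. Let $U$ be the first coordinate of $\Theta$ and $G$ its distribution function. Its density on $(-1,1)$ is $g(t)=g(0)(1-t^2)^{(d-3)/2}$, where $g(0)\asymp\sqrt d$. For $d\ge3$, the function $G$ is concave on $[0,\infty)$, and we set

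$$\gamma_d:=g(1/2)\asymp\sqrt d\,(3/4)^{d/2}.$$

For $a,b>0$ and $\|x\|=r$, define $K_{a,b}(r):=\mathbb E\,h_x(a\Theta,b\Theta')$, so that $q_R(x)=\mathbb E\,K_{\|Y\|,\|Z\|}(r)$. Conditioning on $\Theta'$ or on $\Theta$ gives, respectively,

$$K_{a,b}(r)=\mathbb E\,G\!\left(\frac{R_x(b\Theta')}a\right)=\mathbb E\,G\!\left(\frac b{2a}-\frac{r^2}{2ab}+\frac rbU\right).\tag{3}$$

We measure how far $Y_1$ is from being unimodal by a quantity similar to the dip of Hartigan and Hartigan [5].

**Definition 2** (*Unimodality defect*) Let $\hat F$ be the least concave majorant of $F$ on $[0,\infty)$. We define $\kappa(P):=2\sup_{t\ge0}(\hat F(t)-F(t))$.

**Lemma 1** (Size of the defect) *Every $P\in\mathcal P_d$ satisfies $\kappa(P)\le1$. If $d=2$, then $\kappa(P)<0.211$. If $d\ge3$, or if $P$ has a radially non-increasing density, then $\kappa(P)=0$.*

*Proof* The first claim follows from $1/2\le F\le\hat F\le1$ on $[0,\infty)$. A radially non-increasing density has a marginal that is non-increasing on $[0,\infty)$, so that $F=\hat F$. For $d\ge2$, we have $F(t)=\mathbb E\,G(t/\|Y\|)$, which is concave on $[0,\infty)$ if $d\ge3$.

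If $d=2$, then $G(t)=\frac12+\frac1\pi\arcsin t$ on $[-1,1]$. Hence $\mathbb E\min\{1,(1+t/\|Y\|)/2\}$ is a concave majorant of $F$, and

$$\kappa(P)\le\max_{0\le t\le1}\left(t-\tfrac2\pi\arcsin t\right)=0.2105\ldots\qquad\square$$

## 4 Monotonicity of the rank scoring probability

The integrand in Eq. (2) need not decrease as $x$ moves outward. The key observation is that a gain at $z$ is compensated by the loss at $-z$. Let $e_1$ be the first basis vector and write $\rho_z(r):=R_{re_1}(z)$.

**Lemma 2** (Antipodal compensation) *Let $\|z\|=b>0$.*

(i) *If $0\le s\le r$ and $z_1\le r$, then $\rho_z(r)\le\rho_z(s)$. Moreover, $\rho_z$ is strictly decreasing on $(b,\infty)$.*

(ii) *If $H$ is concave and non-decreasing on $[0,\infty)$, then $H(\rho_z)+H(\rho_{-z})$ is non-increasing on $[0,b)$. It is strictly decreasing if $|z_1|<b$ and $H$ is strictly increasing on $[0,b/2]$.*

*Proof* The inequality in (i) is from [15, Lemma 2]. For (ii), we show that both the minimum and the sum of $\rho_z$ and $\rho_{-z}$ decrease. Appendix A contains full proofs of both parts. □

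**Proposition 1** (Monotonicity of $q_R$) *Let $P\in\mathcal P_d$ and $\|x'\|\le\|x\|$. Then*

$$q_R(x)\le q_R(x')+\kappa(P)\,\mathbb P(Y_1>\|x\|).\tag{4}$$

*In particular, $q_R(x)\le q_R(x')$ for $d\ge3$. In that case, the inequality is strict whenever $\|x'\|<\|x\|$ and $q_R(x')>0$.*

*Proof* By rotational invariance, take $x=re_1$ and $x'=se_1$. Since $Z$ and $-Z$ have the same distribution, Eq. (2) gives

$$q_R(re_1)=\mathbb E\left[\frac{F(\rho_Z(r))+F(\rho_{-Z}(r))}2\right].$$

If $|Z_1|\le r$, the integrand is at most its value at $s$ by Lemma 2(i). If $|Z_1|>r$, then $r<\|Z\|$, and we apply Lemma 2(ii) to $\hat F$. This function is non-decreasing because it is concave and bounded below. Since $F\le\hat F\le F+\kappa(P)/2$ on $[0,\infty)$, the integrand exceeds its value at $s$ by at most $\kappa(P)/2$. The second case has probability $2\mathbb P(Y_1>r)$, which proves Eq. (4).

Now let $d\ge3$. The same argument with $G(\cdot/a)$ in place of $F$ shows that every $K_{a,b}$ is non-increasing. If $b\le a$, then $K_{a,b}$ is strictly decreasing on $[0,b)$ by Lemma 2(ii). It is also strictly decreasing on $(b,b+2a)$. Indeed, there $\rho_z$ is strictly decreasing and lies in $(-a,0)$ for $z$ near $-be_1$. Thus $K_{a,b}(r)<K_{a,b}(s)$ whenever $b\le a$, $s<r$ and $s<b+2a$.

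If $q_R(se_1)>0$, the triangle inequality shows that $s<\|Z\|+2\|Y\|$ with positive probability. By exchangeability, this remains true with the added condition $\|Z\|\le\|Y\|$. Averaging over the radii gives strictness. □

The bound of [15, Proposition 6] is Eq. (4) with $1$ in place of $\kappa(P)$. For $d\ge3$, Proposition 1 establishes the depth properties P2 and P3 on all of $\mathcal P_d$.

To quantify the advantage of the center without moment assumptions, we use

$$\omega(r):=\mathbb E\min\{1,r/\|Y\|\}.$$

This function is continuous and non-decreasing, with $\omega(0)=0$.

**Proposition 2** (Quadratic gap at the center) *For $d\ge3$, $P\in\mathcal P_d$ and $x\in\mathbb R^d$,*

$$q_R(0)-q_R(x)\ge\frac{\gamma_d}4\,\omega(\|x\|)^2.$$

*Proof* Let $r=\|x\|$ and $b\le a$. We have $K_{a,b}(0)=G(b/(2a))$, and $g\ge\gamma_d$ on $[-1/2,1/2]$.

If $r<b$, Newton's shell theorem gives $\mathbb E\|b\Theta'-x\|^{2-d}=b^{2-d}$. Since $d-2\ge1$, it follows that $\mathbb E\|b\Theta'-x\|^{-1}\le1/b$. Jensen's inequality in Eq. (3) then yields $K_{a,b}(r)\le G\big((b^2-r^2)/(2ab)\big)$.

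If $r\ge b$, then $R_x(b\Theta')\le(b-r)/2$, so $K_{a,b}(r)\le G\big((b-\min\{r,a\})/(2a)\big)$.

In both cases,

$$K_{a,b}(0)-K_{a,b}(r)\ge\frac{\gamma_d}2\min\{1,r/a\}\min\{1,r/b\}.$$

The right side is symmetric in $(a,b)$. When we average over $(a,b)=(\|Y\|,\|Z\|)$, the event $b\le a$ therefore carries at least half of its expectation. On the complementary event, the left side is nonnegative. □

## 5 The rank score on finite samples

### 5.1 Rank score is decreasing up to sampling error

**Theorem 1** (Monotonicity of $S_R$) *Let $P\in\mathcal P_d$ and $0<\delta<1$. In each of the cases below, it holds with probability at least $1-\delta$ that*

$$S_R(x)\le S_R(x')+\kappa(P)\,\mathbb P(Y_1>\|x\|)+\varepsilon_n,\tag{5}$$

*and the middle term is zero if $d\ge3$:*

(a) *for a fixed pair with $\|x'\|\le\|x\|$, where $\varepsilon_n=\sqrt{6\log(1/\delta)/n}$;*

(b) *for all pairs of datapoints with $\|x'\|\le\|x\|$, where $\varepsilon_n=2\sqrt{\log(2n/\delta)/n}$;*

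(c) *for all $x,x'\in\mathbb R^d$ with $\|x'\|\le\|x\|$, where $\varepsilon_n=C\sqrt{d/n}+\sqrt{8\log(1/\delta)/n}$.*

*Proof* We combine Proposition 1 with concentration inequalities for U-statistics; see Appendix B. □

For every $P\in\mathcal P_d$ covered by Eq. (1), part (a) is stronger. Indeed, the middle term of Eq. (1) is an upper bound for $\mathbb P(Y_1>\|x\|)$, and $6\log(1/\delta)<40/\delta$.

### 5.2 Recovery of the center

Comparisons with the center are much more accurate than general comparisons.

**Theorem 2** (Fast rate at the center) *Let $d\ge3$, $P\in\mathcal P_d$ and $0<\delta<1$. With probability at least $1-\delta$, every $x\in\mathbb R^d$ satisfies*

$$S_R(x)\le S_R(0)-\frac{\gamma_d}8\,\omega(\|x\|)^2+\frac{Cd\log(2/\delta)}{\gamma_d\,n}.\tag{6}$$

*Proof* The linear part of $S_R(x)-S_R(0)$ fluctuates on the scale $\omega(\|x\|)\sqrt{d/n}$, and the remainder has order $d/n$. The gap in Proposition 2 absorbs the linear part. The details are in Appendix C. □

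**Corollary 1** (Most central point) *Let $\mu$ be a median of $\|Y\|$. On the event of Theorem 2, every maximizer $\hat x$ of $S_R$ over $\mathbb R^d$ satisfies*

$$\min\left\{1,\frac{\|\hat x\|}\mu\right\}\le C\left(\frac43\right)^{d/2}\sqrt{\frac{\log(2/\delta)}n}.$$

*Proof* Use $S_R(\hat x)\ge S_R(0)$ and $\omega(r)\ge\frac12\min\{1,r/\mu\}$ in Eq. (6). □

### 5.3 Optimality of the rates

The rate in Theorem 1(c) cannot be improved even if $x$ and $x'$ lie on a common ray. The exponential factor in the last term of Eq. (6) is also necessary.

**Theorem 3** (Worst-case rates) *Let $d\ge3$. For all $n\ge2$,*

$$\sup_{P\in\mathcal P_d}\mathbb E\sup_{x\in\mathbb R^d,\ \alpha\in[0,1]}\big(S_R(x)-S_R(\alpha x)\big)\asymp\min\left\{1,\sqrt{\frac dn}\right\}.\tag{7}$$

*For all $n\ge d^2(4/3)^d$,*

$$\sup_{P\in\mathcal P_d}\mathbb E\sup_{x\in\mathbb R^d}\big(S_R(x)-S_R(0)\big)\asymp\frac{\sqrt d\,(4/3)^{d/2}}n.\tag{8}$$

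*Proof* The upper bounds follow by integrating the tails in Theorems 1(c) and 2 and using $0\le S_R\le1$. For the lower bounds, we put half of the mass on the unit sphere and half far away. We then move $x$ in the direction favored by the distant datapoints; see Appendix D. □

## 6 Counterexamples

**Proposition 3** (Failure in the plane) *For the equal mixture of the uniform distributions on the centered circles of radii $1$ and $48/25$, the origin is a strict local minimum of $q_R$. There is also a sub-Gaussian $P\in\mathcal P_2$ with a smooth positive density for which $q_R$ is not maximal at the origin.*

*Proof* For $d=2$, we have $\mathbb EU^2=1/2$, $g(t)=1/(\pi\sqrt{1-t^2})$ and $g'(t)=tg(t)/(1-t^2)$. If $\sigma:=b/(2a)<1$, a Taylor expansion of the last expression in Eq. (3) gives

$$K_{a,b}(r)-K_{a,b}(0)=\frac{g(\sigma)}{2ab}\left(\frac1{4(1-\sigma^2)}-1\right)r^2+O(r^3).$$

For $(a,b)=(1,48/25)$, the coefficient of $r^2$ is $\frac{25}{7\pi}\cdot\frac{25}{96}\cdot\frac{429}{196}>\frac2\pi$. The other three pairs of radii have $\sigma\le1/2$ and $ab\ge1$, so each of their coefficients is at least $-\sqrt3/(4\pi)$. The sum of the four is positive, which proves the first claim.

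Fix $x$ with $q_R(x)>q_R(0)$. Ties have probability zero, so by dominated convergence this inequality survives convolution with $\mathcal N(0,\eta^2I_2)$ for small $\eta>0$. □

For $d=1$, the four-point example of [15, Sect. 5.1] has $q_R(2)>q_R(0)$ with no ties, and can be smoothed in the same way. Hence $q_R$ is radially non-increasing for every $P\in\mathcal P_d$ if and only if $d\ge3$.

**Proposition 4** (Failure under elliptical symmetry) *For every $d\ge2$, there is a smooth centered elliptical density, decreasing along rays from the origin, such that $q_R(4x')>q_R(x')$ for some $x'$.*

*Proof* Let $B$ be uniform on the unit ball, $\xi$ uniform on $\{1,a\}$, and $\Gamma$ standard Gaussian, all independent. For $\eta>0$, the vector $\operatorname{diag}(1,\eta,\dots,\eta)(\xi B+\eta\Gamma)$ has a density of the required kind. Ties have probability zero for $\eta=0$, so it suffices to prove the strict inequality in that case.

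Let $x'=(1/2,3,0,\dots,0)$ and $x=4x'$. We let $a\to\infty$, with implied constants depending on $d$, and condition on the scales $(\xi_Y,\xi_Z)$ of $Y$ and $Z$.

- If both scales are $1$, then $\|Y-Z\|\le2$ and neither point scores.
- If $\xi_Z=a$, then $\|Y-Z\|$ has conditional density $O(1/a)$ given $Y$. The two scoring probabilities thus differ by $O(1/a)$.
- If the scales are $(a,1)$, then given $Z$, a point $w$ scores with probability
$$\mathbb P\left(B_1>\frac{\|w\|^2-Z_1^2}{2a|w_1-Z_1|}\ \middle|\ Z\right).$$
For $w=x$, this is $1/2-O(1/a)$, since $|2-Z_1|\ge1$. For $w=x'$, it falls below $1/2$ by at least a positive multiple of $\min\{1,(a|Z_1-1/2|)^{-1}\}$. The expectation of this minimum has order $(\log a)/a$, since $Z_1$ has a positive continuous density near $1/2$.

The last contribution dominates, so $q_R(x)>q_R(x')$ for large $a$. □

## 7 Conclusion and future work

Under rotational invariance, the expected rank score orders points by their distance from the center as soon as $d\ge3$. In lower dimensions, a unimodal marginal is sufficient. For $d\ge3$, we also found the worst-case sampling error in both depth properties.

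The sharp rate at the center for $n<d^2(4/3)^d$ remains open, as does the best constant in Eq. (4) for $d=2$. We also do not know whether $q_R$ decreases along rays for every centered Gaussian distribution.

## Appendix

### A Proof of Lemma 2

Write $D_\pm(r):=\|re_1\mp z\|$, so that $D_\pm^2=b^2+r^2\mp2rz_1$.

(i) For $r\ne b$, differentiation gives $2\rho_z'(r)=A(r)/D_+^3$, where

$$A(r):=z_1(b^2+3r^2)-r(3b^2+r^2),\qquad A'(r)=-3D_+^2.$$

For $r>b$, we have $A(r)\le(b-r)^3<0$. This proves the strict monotonicity and settles the case $b<s$. If $s\le b\le r$, then $\rho_z(r)\le0\le\rho_z(s)$.

Finally, let $r<b$. Since $A$ decreases, $\rho_z'$ can change sign on $[0,r]$ only from positive to negative. Thus $\rho_z(s)\ge\min\{\rho_z(0),\rho_z(r)\}$. The assumption $z_1\le r$ gives $D_+^2\ge b^2-r^2$, and hence $\rho_z(r)\le b/2=\rho_z(0)$.

(ii) On $[0,b)$, let $m\le M$ be the two positive numbers $\rho_z,\rho_{-z}$ in increasing order. Then

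$$m(r)=\frac{b^2-r^2}{2\sqrt{b^2+r^2+2r|z_1|}}$$

decreases strictly from $b/2$. Next, define

$$\tau(r):=\frac{b^2-r^2}{D_+D_-}=\left(1+\frac{4r^2(b^2-z_1^2)}{(b^2-r^2)^2}\right)^{-1/2}\in(0,1].$$

This function is non-increasing, and strictly decreasing if $|z_1|<b$. Since $D_+^2+D_-^2=2(b^2+r^2)$,

$$(m+M)^2=\frac{\tau^2}4(D_++D_-)^2=\frac{(b^2+r^2)\tau^2+(b^2-r^2)\tau}2.$$

The last expression is strictly increasing in $\tau$, and non-increasing in $r$ for fixed $\tau\le1$. Hence $m+M$ is non-increasing, and strictly decreasing if $|z_1|<b$. For $s<r<b$, we obtain

$$\big(M(r)-M(s)\big)_+\le m(s)-m(r),\tag{9}$$

with strict inequality if $|z_1|<b$.

We finish with the standard weak majorization argument [13]. Let $\lambda\ge0$ be the slope of the chord of $H$ over $[m(r),m(s)]$. Since $M(s)\ge m(s)$, concavity and monotonicity give

$$H(M(r))-H(M(s))\le\lambda\big(M(r)-M(s)\big)_+\le H(m(s))-H(m(r)).$$

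Under the additional assumptions, $\lambda>0$ and Eq. (9) is strict, so the last inequality is strict. □

### B Proof of Theorem 1

Let $P_n$ be the empirical measure, and let $\epsilon_i,\epsilon_j'$ be independent uniform signs. All uncountable suprema below are taken over jointly Borel families and are therefore universally measurable. We use the following standard results.

- **Hoeffding's inequality** [7, Sect. 5]. A U-statistic of order two, with kernel in an interval of length $L$, exceeds its mean by $t$ with probability at most $\exp(-2\lfloor n/2\rfloor t^2/L^2)$.
- **Bounded differences** [14]. If each of $n$ independent arguments changes a function by at most $L$, it exceeds its mean by $t$ with probability at most $\exp(-2t^2/(nL^2))$.
- **Symmetrization** [16, Lemma 2.3.1]. For convex non-decreasing $\Psi$,
$$\mathbb E\Psi\big(\sup_f|(P_n-P)f|\big)\le\mathbb E\Psi\big(2\sup_f|n^{-1}\textstyle\sum_i\epsilon_if(X_i)|\big).$$
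- **VC bounds** [16, Theorem 2.6.4 and Corollary 2.2.8]. A class of indicators with VC dimension at most $v$ has $L^2(Q)$ covering numbers at most $(C/\varepsilon)^{Cv}$, for every probability measure $Q$ and $0<\varepsilon<1$. Consequently, $\mathbb E\sup_f|\sum_i\epsilon_if(X_i)|\le C\sqrt{vn}$.

(a) Apply Hoeffding's inequality to the kernel $h_x-h_{x'}$, with $L=2$ and $\lfloor n/2\rfloor\ge n/3$. Then use Proposition 1.

(b) The claim is trivial for $n=2$. For $n\ge3$, we have $S_R(X_i)=\frac1n+\frac{n-2}nS_i$ almost surely, where $S_i$ is the score of $X_i$ with respect to the other $n-1$ points. Conditionally on $X_i$, Hoeffding's inequality gives

$$\mathbb P(|S_i-q_R(X_i)|>t)\le2e^{-(n-2)t^2}.$$

Take $t^2=\log(2n/\delta)/(n-2)$, and apply a union bound and Proposition 1.

(c) The function $h_x(y,z)$ indicates the positivity of

$$\|z\|^2-2\langle y,z\rangle+2\langle x,y\rangle-\|x\|^2.$$

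As $x$ varies, these functions lie in a vector space of dimension $d+2$. Hence $\{h_x\}$ has VC dimension at most $d+2$.

The score is an average, over permutations of the sample, of empirical means of $\lfloor n/2\rfloor$ independent pairs. Symmetrization and the VC bound therefore give $\mathbb E\sup_x|S_R(x)-q_R(x)|\le C\sqrt{d/n}$. One datapoint changes this supremum by at most $2/n$. With probability at least $1-\delta$, it is thus at most $C\sqrt{d/n}+\sqrt{2\log(1/\delta)/n}$. Proposition 1 completes the proof. □

### C Proof of Theorem 2

The score $S_R$ is lower semicontinuous, and the right side of Eq. (6) is continuous in $x$. It therefore suffices to consider $x\in\mathbb Q^d$, which we do throughout this section.

Set $u_x(y):=\mathbb E\,h_x(y,Z)$ and $v_x(z):=\mathbb E\,h_x(Y,z)$. Let $W(x)$ be the U-statistic with kernel

$$k_x(y,z):=h_x(y,z)-u_x(y)-v_x(z)+q_R(x).$$

With $f_x:=u_x-u_0+v_x-v_0$, the Hoeffding decomposition reads

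$$S_R(x)-S_R(0)=q_R(x)-q_R(0)+(P_n-P)f_x+W(x)-W(0).\tag{10}$$

The first lemma is a standard estimate for degenerate U-processes [1, 2]. We include a proof to track the dimension.

**Lemma 3** (Degenerate part) *For $t>0$, we have $\mathbb P(\sup_x|W(x)|>Cdt/n)\le2e^{-t}$.*

*Proof* Let $\|\cdot\|_{\psi_1}$ be the Orlicz norm associated with $e^t-1$, and let $m=\lfloor n/2\rfloor$. The statistic $W(x)$ is the average over permutations $\pi$ of $m^{-2}\sum_{i,j\le m}k_x(X_{\pi(i)},X_{\pi(m+j)})$. The triangle inequality, followed by symmetrization in each half of the sample, gives

$$\Big\|\sup_x|W(x)|\Big\|_{\psi_1}\le4\,\Big\|\sup_x\Big|\frac1{m^2}\sum_{i,j\le m}\epsilon_i\epsilon_j'h_x(X_i,X_{m+j})\Big|\Big\|_{\psi_1}.$$

Condition on the data. Two applications of Khintchine's inequality give $\|\sum\epsilon_i\epsilon_j'a_{ij}\|_{\psi_1}\le C(\sum a_{ij}^2)^{1/2}$. The process on the right therefore has increments of norm at most $(C/m)\|h_x-h_{x'}\|_{L^2(Q)}$, where $Q$ is uniform on the $m^2$ pairs. Chaining in the $\psi_1$ norm [16, Corollary 2.2.5] and the VC bound show that its supremum has norm at most

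$$\frac Cm\left(1+\int_0^1\log\big(1+(C/\varepsilon)^{Cd}\big)\,\mathrm d\varepsilon\right)\le\frac{Cd}n.$$

This bound does not depend on the data, and Markov's inequality proves the claim. □

**Lemma 4** (Linear part) *There is a universal $C_0$ such that for $r>0$ and $t\ge1$, with probability at least $1-e^{-t}$,*

$$\sup_{\|x\|\le r}(P_n-P)f_x\le C_0\,\omega(r)\sqrt{dt/n}.$$

*Proof* For a family of functions $\phi_x$ indexed by $\|x\|\le r$, define the seminorm

$$[\phi_x]:=\sup_x\|\phi_x\|_{L^\infty(P)}+\mathbb E\sup_x\Big|\frac1{\sqrt n}\sum_i\epsilon_i\phi_x(X_i)\Big|.$$

By symmetrization and bounded differences, it suffices to prove $[f_x]\le C\sqrt d\,\omega(r)$. We use the contraction principle [9, Theorem 4.12] in the following form. If $\phi_x(y)=\varphi_y(\ell_x(y))$, where each $\varphi_y$ is $L$-Lipschitz and vanishes at zero, then $[\phi_x]\le2L[\ell_x]$.

The functions $u_x$ and $v_x$ are mixtures of

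$$u_x^b(y):=\mathbb E\,h_x(y,b\Theta),\qquad v_x^b(z):=\mathbb E\,h_x(b\Theta,z),$$

where $b$ is distributed as $\|Y\|$. It is therefore enough to show that

$$[u_x^b-u_0^b]+[v_x^b-v_0^b]\le C\sqrt d\,\min\{1,r/b\}.\tag{11}$$

Fixing one argument of $h_x$ leaves a class of VC dimension at most $d+2$. After averaging over $\Theta$, the VC bound shows that the left side of Eq. (11) is at most $C\sqrt d$. This settles $b\le3r$, so assume $b>3r$.

*First term.* If $\|y\|<r$, then $u_x^b(y)=u_0^b(y)=1$. For every $y\ne0$, the computation behind Eq. (3) thus gives

$$u_x^b(y)-u_0^b(y)=G\!\left(\frac b{2\|y\|}+\frac{\ell_x(y)}b\right)-G\!\left(\frac b{2\|y\|}\right),$$

where

$$\ell_x(y):=\frac{\langle x,y\rangle-\|x\|^2/2}{\|y\|}\,\mathbb 1_{\{\|y\|\ge r\}}.$$

For vectors or scalars $w_i$ of norm at most one, $\mathbb E\|\sum_i\epsilon_iw_i\|\le\sqrt n$. Applying this to the two summands of $\ell_x$ gives $[\ell_x]\le3r$. Since $G$ is $g(0)$-Lipschitz, contraction yields $[u_x^b-u_0^b]\le C\sqrt d\,r/b$.

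*Second term.* Outside a countable set of $z$, we have $v_x^b(z)=G(R_x(z)/b)$ for all rational $x$. By contraction, it remains to prove $[R_x-R_0]\le Cr$.

Write $\operatorname{sgn}w=w/\|w\|$, with $\operatorname{sgn}0=0$. From $R_x(z)=\frac12\|z-x\|+\langle x,\operatorname{sgn}(z-x)\rangle$, we obtain

$$R_x(z)-R_0(z)=\Big\langle x,\ \operatorname{sgn}(z-x)-\frac12\int_0^1\operatorname{sgn}(z-\alpha x)\,\mathrm d\alpha\Big\rangle.$$

The required bound thus follows from

$$\mathbb E\sup_{w\in\mathbb R^d}\Big\|\sum_i\epsilon_i\operatorname{sgn}(X_i-w)\Big\|^2\le8\pi n.\tag{12}$$

A dimension-free estimate of this kind is due to [4]; we give a proof for completeness. For a standard Gaussian vector $\Gamma$, we have $\operatorname{sgn}w=\sqrt{\pi/2}\ \mathbb E[\Gamma\operatorname{sgn}\langle\Gamma,w\rangle]$. Testing against unit vectors and using Cauchy–Schwarz bounds the left side of Eq. (12) by

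$$\frac\pi2\,\mathbb E\sup_{\beta\in\mathbb R}\Big|\sum_i\epsilon_i\operatorname{sgn}(\langle\Gamma,X_i\rangle-\beta)\Big|^2.$$

Sort the indices by $\langle\Gamma,X_i\rangle$. The sum is then the difference of two partial sums of the signs, one taken from each end. By Doob's inequality, each maximal partial sum has second moment at most $4n$. This proves Eq. (12), and hence Eq. (11). □

We can now prove Theorem 2. Set $t=\log(4/\delta)$ and $\eta=32C_0\sqrt{dt/n}/\gamma_d$. For each integer $j\ge0$, the set $\{x:\omega(\|x\|)\le2^j\eta\}$ is a closed ball or the whole space. Apply Lemma 4 to it with $4^jt$ in place of $t$, letting $r\to\infty$ in the latter case. Outside an event of probability at most $\sum_{j\ge0}e^{-4^jt}\le2e^{-t}$, we get

$$\sup_{\omega(\|x\|)\le2^j\eta}(P_n-P)f_x\le\frac{\gamma_d}{32}4^j\eta^2\qquad\text{for all }j\ge0.$$

For a given $x$, the smallest admissible $j$ satisfies $4^j\eta^2\le\eta^2+4\omega(\|x\|)^2$. Therefore

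$$(P_n-P)f_x\le\frac{\gamma_d}8\omega(\|x\|)^2+\frac{32C_0^2\,dt}{\gamma_dn}.$$

Insert this bound, Lemma 3 and Proposition 2 into Eq. (10). The total failure probability is at most $4e^{-t}=\delta$. Since $\gamma_d\le1$ and $t\le2\log(2/\delta)$, Eq. (6) follows. □

### D Proof of the lower bounds in Theorem 3

Let $k=\max\{n,d\}$. Take independent standard Gaussian vectors $\Gamma_1,\dots,\Gamma_k$ and independent uniform unit vectors $\Theta_1,\dots,\Theta_n$. According to independent fair coins, set $X_i=\Theta_i$ or $X_i=a\Gamma_i$. For every $a>0$, this is an i.i.d. sample from a member of $\mathcal P_d$. Define

$$V:=\frac1{\sqrt k}\sum_{i=1}^k\Gamma_i,\qquad e:=\frac V{\|V\|},\qquad\lambda:=\frac{\|V\|}{\sqrt{k-1}}.$$

For fixed $0\le s<r\le6$, exchangeability gives

$$\mathbb E[S_R(re)-S_R(se)]=\mathbb E[(h_{re}-h_{se})(X_1,X_2)].$$

We let $a\to\infty$ and distinguish three cases.

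*Case I:* $X_2=a\Gamma_2$. Almost surely, $h_{re}(X_1,X_2)$ converges to a limit that does not depend on $r$. This case contributes zero.

*Case II:* $X_1=\Theta_1$ and $X_2=\Theta_2$. Since $e$ is independent of both, the conditional expectation is $K_{1,1}(r)-K_{1,1}(s)$.

*Case III:* $X_1=a\Gamma_1$ and $X_2=\Theta_2$. Here $h_{re}(X_1,X_2)$ converges almost surely to the indicator of $\langle\Gamma_1,re-\Theta_2\rangle>0$. Given $V$, the vector $\Gamma_1$ has distribution $\mathcal N(V/\sqrt k,(1-1/k)I_d)$. Given $V$ and $\Theta_2$, the limiting event thus has probability $\Phi(\lambda\chi(r))$, where $\Phi$ is the standard normal distribution function and

$$\chi(r):=\frac{r-U}{\sqrt{1+r^2-2rU}},\qquad U:=\langle e,\Theta_2\rangle.$$

The variable $U$ is independent of $V$, and $\mathbb E(1-U^2)\ge2/3$. On $[0,6]$, we have $|\chi|\le1$ and

$$\chi'(r)=\frac{1-U^2}{(1+r^2-2rU)^{3/2}}\ge\frac{1-U^2}{343}.$$

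The limiting conditional expectation in this case is therefore at least $c(r-s)\,\mathbb E[\lambda\Phi'(\lambda)]$. By Chebyshev's inequality, $d/10\le\|V\|^2\le2d$ with probability at least $1/6$. On that event, $\sqrt{d/(10k)}\le\lambda\le\sqrt3$.

Cases II and III each have probability $1/4$. Hence, for a universal $c_1>0$,

$$\lim_{a\to\infty}4\,\mathbb E[S_R(re)-S_R(se)]\ge K_{1,1}(r)-K_{1,1}(s)+c_1(r-s)\sqrt{d/k}.\tag{13}$$

To obtain Eq. (7), take $s=3$ and $r=6$. Both values of $K_{1,1}$ vanish, and $\sqrt{d/k}=\min\{1,\sqrt{d/n}\}$.

To obtain Eq. (8), note that $k=n$, and take $s=0$ and $r\le1/(4d)$. By Eq. (3), $K_{1,1}(r)=\mathbb E\,G(1/2+\zeta)$ with $\zeta=rU-r^2/2$. We have

$$|\zeta|\le\frac1{2d},\qquad\mathbb E\zeta=-\frac{r^2}2,\qquad\mathbb E\zeta^2\le\frac{2r^2}d.$$

Within distance $1/(2d)$ of $1/2$, it holds that $|(\log g)'|\le2d$, and hence $|g'|\le Cd\gamma_d$. Taylor's theorem gives $K_{1,1}(r)-K_{1,1}(0)\ge-C_1\gamma_dr^2$ for a universal $C_1$.

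Choose $r=c_2\sqrt{d/n}/\gamma_d$. Since $n\ge d^2(4/3)^d$, a sufficiently small universal $c_2\le c_1/(2C_1)$ ensures $r\le1/(4d)$. The right side of Eq. (13) is then at least

$$\frac{c_1c_2}2\cdot\frac d{\gamma_dn}\asymp\frac{\sqrt d\,(4/3)^{d/2}}n.\qquad\square$$
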